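\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A short proof of positive stability for a nested Schur complement based preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study block tridiagonal saddle point matrices, not necessarily symmetric, whose
diagonal blocks after the first are zero and whose nested Schur complements are
invertible. Cai, Ju, and Li showed that the exact Schur complements, taken with
alternating signs, form a positively stable block-diagonal preconditioner. Their two
proofs rest on the Routh--Hurwitz criterion and on the Hermite--Biehler theorem. We
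prove their theorem in a few lines without any stability criterion. For a shift in
the closed left half-plane, every pivot of the shifted matrix is a block of the
preconditioner multiplied by a scalar with negative real part. This also gives the
characteristic polynomial. Separate short arguments show that the diagonalizability
assumed in the last part of their theorem always holds in this setting.
\end{abstract}

\noindent{\bf Keywords} Nested Schur complement; saddle point problems; positive
stability; block Gaussian elimination; minimal polynomial.

\section{Introduction}

Saddle point systems with more than two block rows occur in PDE-constrained
optimization and in mixed discretizations of coupled problems \cite{CJL,PP,SZ}. We
consider the $n$-tuple system matrix
\begin{equation}\label{eq:A}
\cA_n=\begin{bmatrix}
A_1 & B_1^T & & \\
C_1 & 0 & \ddots & \\
 & \ddots & \ddots & B_{n-1}^T\\[1mm]
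 & & C_{n-1} & 0
\end{bmatrix},
\end{equation}
with real or complex entries, whose $i$-th diagonal block has order $m_i\ge1$. Our
only further assumption is that the nested Schur complements
\begin{equation}\label{eq:S}
S_1=A_1,\qquad S_{i+1}=C_iS_i^{-1}B_i^T,\quad i=1,\ldots,n-1,
\end{equation}
are invertible. The preconditioner and the preconditioned matrix are
\begin{equation}\label{eq:D}
\cD_n=\diag\bigl(S_1,-S_2,\ldots,(-1)^{n-1}S_n\bigr),\qquad \cT_n=\cD_n^{-1}\cA_n .
\end{equation}
The preconditioner is called \emph{positively stable} if every eigenvalue of $\cT_n$
has positive real part.

For $n=2$, the spectra obtained with such preconditioners are classical
\cite{FRSW,Ipsen,MGW}. Sogn and Zulehner \cite{SZ} treated symmetric problems with any
number of blocks, using a positive definite preconditioner without the alternating
signs. Further eigenvalue bounds for that choice are given in \cite{BMPP,BG,PP}. For
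the choice \eqref{eq:D}, Cai, Ju, and Li \cite[Theorem 3.2]{CJL} used the polynomials
\begin{equation}\label{eq:p}
p_0=1,\qquad p_1=\lambda-1,\qquad p_{i+1}=\lambda p_i+p_{i-1},\quad i\ge1,
\end{equation}
which they denote by $\bar p_i$. Their theorem has three parts: the eigenvalues of
$\cT_n$ are given by the roots of $p_1,\ldots,p_n$ (see Remark 1 for the precise
meaning); these roots have positive real parts; and $p_1\cdots p_n$ annihilates
$\cT_n$ if $\cT_n$ is diagonalizable. They first eliminate the components of an
eigenvector, setting aside the roots of one polynomial at each step. They then locate
the roots by following the coefficients of the $p_i$ through their Routh tables. A
second stability proof, given in their appendix and credited to M.~Ding and B.~Zhu,
uses the Hermite--Biehler theorem and a joint induction on four interlacing relations.
They also give a shorter energy argument for symmetric problems with positive definite
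Schur complements.

In this paper, one scalar recursion, $r_{i+1}=\lambda+1/r_i$, is used both to find the
eigenvalues and to locate them. Its ingredients are known. The ratios
$r_i=p_i/p_{i-1}$ appear in the eigenvector calculation of \cite{CJL}, which follows
\cite{SZ}, and matrix-valued analogues appear in \cite{BMPP}. The invariance of a
half-plane under maps $r\mapsto\lambda+1/r$ is a standard tool for continued fractions
\cite{WallBook}. In fact, the location of the roots of $p_i$ is a special case of
Wall's theorem \cite{Wall} on what are now called Schwarz matrices; see
\cite[Theorem 3.1]{Tyaglov}. Our contribution is to combine these ideas by running
Gaussian elimination on $\lambda\cD_n-\cA_n$ only for $\re\lambda\le0$. In that region
no pivot can be singular, which is exactly the stability assertion, and the pivots
determine the characteristic polynomial. No exceptional values of $\lambda$ need
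separate treatment, and none of the results cited above is used.

The paper is organized as follows. Section \ref{sec:two} displays the factorization
for twofold systems. Section \ref{sec:n}, which can be read on its own, proves the
theorem for all $n$ and then removes the diagonalizability hypothesis. Section
\ref{sec:end} contains concluding remarks. The appendix, which is not needed for the
main theorem, determines the minimal polynomial.

\section{The preconditioner for twofold saddle point systems}\label{sec:two}

Let $n=3$ and $\re\lambda\le0$. The numbers $r_1=\lambda-1$, $r_2=\lambda+1/r_1$, and
$r_3=\lambda+1/r_2$ have negative real parts, because taking a reciprocal preserves
the sign of the real part. By \eqref{eq:S},
\[
\lambda\cD_3-\cA_3=
\begin{bmatrix}
I&0&0\\[1mm]
-r_1^{-1}C_1S_1^{-1}&I&0\\[1mm]
0&r_2^{-1}C_2S_2^{-1}&I
\end{bmatrix}
\begin{bmatrix}
r_1S_1&-B_1^T&0\\[1mm]
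0&-r_2S_2&-B_2^T\\[1mm]
0&0&r_3S_3
\end{bmatrix}.
\]
Both factors are invertible, so $\lambda$ is not an eigenvalue of $\cT_3$. Hence
$\cD_3$ is positively stable.

\section{The preconditioner for $n$-tuple block tridiagonal problems}\label{sec:n}

Write $D_i=(-1)^{i-1}S_i$ for the diagonal blocks of $\cD_n$. Then \eqref{eq:S} becomes
\begin{equation}\label{eq:Di}
D_1=A_1,\qquad D_{i+1}=-C_iD_i^{-1}B_i^T .
\end{equation}
Note that $m_{i+1}=\rank S_{i+1}\le m_i$ for $i<n$. We set $m_{n+1}=0$.

\begin{theorem}\label{thm:main}
Let $\cA_n$ have the form \eqref{eq:A}, with $S_1,\ldots,S_n$ invertible.
\begin{enumerate}
\item[(a)] For every $i\ge1$, all roots of $p_i$ have positive real parts.
\item[(b)] The characteristic polynomial of $\cT_n$ is
\begin{equation}\label{eq:char}
\det(\lambda I-\cT_n)=\prod_{i=1}^n p_i(\lambda)^{\,m_i-m_{i+1}} .
\end{equation}
Thus the eigenvalues of $\cT_n$ are exactly the roots of those $p_i$, $1\le i\le n$,
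for which $m_i>m_{i+1}$, and $\cD_n$ is positively stable.
\item[(c)] If $\cT_n$ is diagonalizable, then $p_1(\cT_n)\cdots p_n(\cT_n)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\lambda$ with $\re\lambda\le0$, and put
\[
r_1=\lambda-1,\qquad r_{i+1}=\lambda+1/r_i .
\]
Since $\re(1/r)=\re r/|r|^2$, induction shows that every $r_i$ is defined and has
negative real part. Multiplying $r_ir_{i+1}=\lambda r_i+1$ by $r_1\cdots r_{i-1}$
shows that the products $r_1\cdots r_i$ obey \eqref{eq:p}. Hence
$p_i(\lambda)=r_1\cdots r_i\ne0$, which proves (a).

Apply block Gaussian elimination to $\lambda\cD_n-\cA_n$. The first pivot is
$\lambda D_1-A_1=r_1D_1$. If the $i$-th pivot is the invertible matrix $r_iD_i$, then
by \eqref{eq:Di} the next one is
\[
\lambda D_{i+1}-C_i(r_iD_i)^{-1}B_i^T=(\lambda+1/r_i)D_{i+1}=r_{i+1}D_{i+1}.
\]
Since $r_i=p_i(\lambda)/p_{i-1}(\lambda)$, it follows that
\[
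\det(\lambda I-\cT_n)=\frac{\prod_{i=1}^n\det(r_iD_i)}{\det\cD_n}
=\prod_{i=1}^n r_i^{m_i}=\prod_{i=1}^n p_i(\lambda)^{\,m_i-m_{i+1}} .
\]
Polynomials that agree on a half-plane are equal, so (b) holds. Finally,
$p_1\cdots p_n$ vanishes at every eigenvalue of $\cT_n$, which gives (c).
\end{proof}

\noindent{\bf Remark 1.}
Theorem \ref{thm:main} is \cite[Theorem 3.2]{CJL} with the multiplicities added. The
statement there identifies the eigenvalues with the roots of the $p_i$ without
mentioning the block sizes. By \eqref{eq:char}, every eigenvalue is such a root, and
every such root is an eigenvalue if $m_1>\cdots>m_n$. Without a condition on the
sizes, the second inclusion is false. For example, if $n=2$ and $A_1=B_1=C_1=1$, then
$\cT_2=\left[\begin{smallmatrix}1&1\\-1&0\end{smallmatrix}\right]$, and the root $1$
of $p_1$ is not an eigenvalue.

\medskip

An earlier arXiv version of \cite{CJL} states the identity in (c) without assuming
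diagonalizability, although its argument only computes eigenvalues. That stronger
statement is true and also has a short proof.

\begin{theorem}\label{thm:ann}
Let $\cA_n$ have the form \eqref{eq:A}, with $S_1,\ldots,S_n$ invertible. Then
\[
p_1(\cT_n)\cdots p_n(\cT_n)=0 .
\]
\end{theorem}

\begin{proof}
Put $U_i=D_i^{-1}B_i^T$ and $L_i=D_{i+1}^{-1}C_i$, so that $L_iU_i=-I$ by
\eqref{eq:Di}. Let $E_i$ be the $i$-th block row of the identity matrix, and read
$U_nE_{n+1}$ as $0$. The block rows of $\cT_n$ are
\[
E_1\cT_n=E_1+U_1E_2,\qquad E_i\cT_n=L_{i-1}E_{i-1}+U_iE_{i+1},\quad 2\le i\le n .
\]
We claim that the commuting matrices $P_i=p_i(\cT_n)$ satisfy
\begin{equation}\label{eq:row}
E_iP_i=U_iE_{i+1}P_{i-1},\qquad 1\le i\le n .
\end{equation}
For $i=1$ this is the formula for the first block row. If it holds for $i-1$, then
\[
E_iP_i=E_i\cT_nP_{i-1}+E_iP_{i-2}
=U_iE_{i+1}P_{i-1}+(L_{i-1}U_{i-1}+I)E_iP_{i-2},
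\]
and the last term is zero. This proves \eqref{eq:row}. In particular $E_nP_n=0$, and
descending induction on $i$ gives
\[
E_iP_i\cdots P_n=U_i\,(E_{i+1}P_{i+1}\cdots P_n)\,P_{i-1}=0 .
\]
As the $P_j$ commute, every block row of $P_1\cdots P_n$ is zero.
\end{proof}

\noindent{\bf Remark 2.}
The polynomial $p_1\cdots p_n$ has degree $n(n+1)/2$ and does not vanish at $0$.
Hence, in exact arithmetic, unrestarted GMRES applied to $\cT_n$ terminates in at most
$n(n+1)/2$ steps.

\section{Concluding remarks}\label{sec:end}

The blocks of $\cD_n$ are the pivots of $\cA_n$. For the matrices \eqref{eq:A},
passing from $\cA_n$ to $\lambda\cD_n-\cA_n$ only multiplies each pivot by a scalar,
and these scalars stay in the open left half-plane when $\re\lambda\le0$. Positive
stability and the characteristic polynomial both follow from this fact. The argument
relies on the zero diagonal blocks and on exact Schur complements; it makes no claim
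about inexact versions of the preconditioner.

\appendix
\section{Diagonalizability and the minimal polynomial}

\begin{theorem}\label{thm:min}
The polynomial $p_1\cdots p_n$ has only simple roots. Consequently, if $\cA_n$ has the
form \eqref{eq:A} with $S_1,\ldots,S_n$ invertible, then $\cT_n$ is diagonalizable
over $\mathbb{C}$, and its minimal polynomial is the product of those $p_i$,
$1\le i\le n$, for which $m_i>m_{i+1}$.
\end{theorem}

The $p_i$ are differences of consecutive Fibonacci polynomials, and \eqref{eq:der}
below is a variant of the classical formula for the derivative of a Fibonacci
polynomial. We verify it directly.

\begin{proof}
Set $p_{-1}=-1$, so that the recurrence in \eqref{eq:p} also holds for $i=0$. With
$q_i=p_{i+1}+p_{i-1}$, we claim that
\begin{equation}\label{eq:der}
\lambda(\lambda^2+4)\,p_i'=i\lambda\,q_i+(\lambda+2)(p_i+p_{i-1}),\qquad i\ge0 .
\end{equation}
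Both sides equal $0$ for $i=0$ and $\lambda(\lambda^2+4)$ for $i=1$. For $i\ge1$,
consider the expression $y_{i+1}-\lambda y_i-y_{i-1}$. For $y_i=p_i'$ it equals $p_i$,
as one sees by differentiating \eqref{eq:p}. It vanishes for $y_i=p_i+p_{i-1}$ and for
$y_i=q_i$. For $y_i=iq_i$ it therefore equals
\[
q_{i+1}+q_{i-1}=p_{i+2}+2p_i+p_{i-2}=\lambda(p_{i+1}-p_{i-1})+4p_i=(\lambda^2+4)p_i .
\]
So both sides of \eqref{eq:der} satisfy
$y_{i+1}=\lambda y_i+y_{i-1}+\lambda(\lambda^2+4)p_i$, and the claim follows by
induction.

Now let $p_j(\mu)=0$ for some $j\ge1$. By Theorem \ref{thm:main}(a), $\re\mu>0$. The
number $c=p_{j+1}(\mu)=p_{j-1}(\mu)$ is nonzero, since otherwise running \eqref{eq:p}
backwards would give $p_0(\mu)=0$. By \eqref{eq:der},
\[
\mu(\mu^2+4)\,p_j'(\mu)=\bigl((2j+1)\mu+2\bigr)c\ne0,
\]
so $\mu$ is a simple root of $p_j$. Next put $s_1=\mu$ and $s_{k+1}=\mu+1/s_k$. By
induction, all $s_k$ have positive real parts, and \eqref{eq:p} gives
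$p_{j+1+k}(\mu)=c\,s_1\cdots s_k\ne0$ for $k\ge0$. Thus $p_j$ shares no root with any
later $p_i$, and $p_1\cdots p_n$ has only simple roots.

By Theorem \ref{thm:ann}, this polynomial annihilates $\cT_n$, so $\cT_n$ is
diagonalizable. Its minimal polynomial then has each eigenvalue as a simple root, and
Theorem \ref{thm:main}(b) gives the stated product.
\end{proof}

\end{document}
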